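# The Consistency Threshold of Local Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local ordinal embedding of $n$ points in $\mathbb R^d$ is a configuration with the same unweighted, directed $k$-nearest-neighbor graph. We determine, up to logarithmic factors, how large $k$ must be for all such embeddings of a random sample to converge to the sample, modulo similarities. For every $d\ge2$, the threshold is $k=n^{1/(d+1)}$. Above it, we prove consistency for any continuous positive density on a convex body. The best previous sufficient condition had exponent $2/(d+2)$. Below it, we construct embeddings that reproduce every edge of the graph and stay at constant distance from all similar copies of the sample. In particular, logarithmic degree does not suffice. Between the two exponents, we show that the worst-case error is $n^{1/d}k^{-1-1/d}$, again up to logarithmic factors.

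## 1. Introduction

Many data sets record which items are close to a given item, but not how close they are. A retailer, for example, may publish a list of related products for each product and withhold the scores behind the lists. Such data form an unweighted, directed nearest-neighbor graph. To use geometric learning methods on them, one first looks for points in $\mathbb R^d$ with the same graph. Terada and von Luxburg (2014) call this task *local ordinal embedding*.

Ordinal embedding goes back to Shepard (1962) and Kruskal (1964). If all distance comparisons are known, then a sample that becomes dense in a domain is asymptotically determined up to a similarity (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). A $k$-nearest-neighbor graph carries far less information. It does not order the neighbors of a point, and it never compares distances in different parts of the domain.

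Terada and von Luxburg (2014) argued that local ordinal embedding is nevertheless consistent when
$$k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}. \tag{1}$$
The same condition appears in the work of von Luxburg and Alamgir (2013) and of Hashimoto, Sun and Jaakkola (2015) on recovering a density from the graph. Arias-Castro (2017) observed that the argument for (1) appears to be incomplete. He proved consistency for $k\gg\sqrt{n\log n}$ in a model that also reveals all comparisons among nearby points. However, the graph is already connected when $k$ is of order $\log n$, and Hashimoto et al. report good empirical recovery at that degree. How many neighbors does local ordinal embedding need?

We show that the answer is $n^{1/(d+1)}$, up to logarithmic factors, in every dimension $d\ge2$. We prove an error bound for all local ordinal embeddings that tends to zero above this threshold. We also prove a lower bound that matches it, up to logarithmic factors, in the range of $k$ that (1) left open.

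**Technical novelty.** A neighborhood has radius of order $r=(k/n)^{1/d}$. The graph can determine it only up to a similarity, so errors in the local scale may accumulate over the $1/r$ neighborhoods needed to cross the domain. Counting neighbors gives the local geometry to relative precision about $k^{-1/2}$, which leads to (1).

We obtain relative precision about $1/k$. We use only the *near ties*, that is, the points just inside or just outside a neighborhood. There are few of these per point, and the embedding may depend on them arbitrarily. We prove that they are equidistributed against every labeling of the sample. This reduces the problem to the rigidity of maps that preserve unit distances.

For the lower bound, we let the local scale drift by applying a Möbius transformation. Its dilation factor is almost constant on each neighborhood, so it can reverse only near ties. We show that near ties form small clusters, and we repair each cluster by replacing the transformation with its tangent similarity.

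**Structure of the paper.** Section 2 defines the problem and presents the upper bound. Section 3 presents the lower bound and the resulting threshold. Earlier work is discussed further in Appendix A, and the proofs are in Appendices B to D.

## 2. Consistency of Local Ordinal Embedding

### 2.1 Preliminaries

Fix $d\ge2$ and a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Let $\mu$ be a probability measure on $\Omega$ whose density $p$ is continuous and positive on $\Omega$. Let $X_1,\dots,X_n$ be independent with law $\mu$. Almost surely, their pairwise distances are distinct. Let $N(i)$ be the set of indices of the $k$ points nearest to $X_i$, excluding $i$.

A configuration $Y=(Y_1,\dots,Y_n)$ in $\mathbb R^d$ is a *local ordinal embedding* if
$$|Y_i-Y_j|<|Y_i-Y_l|\qquad\text{whenever } j\in N(i)\text{ and } l\notin N(i)\cup\{i\}. \tag{2}$$
The sample itself is one. A *similarity* is a map that multiplies all distances by the same positive constant. Similarities preserve (2), so we define
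$$\operatorname{err}(Y)=\inf_S\max_i|SY_i-X_i|,\qquad \operatorname{Err}_n=\sup_Y\operatorname{err}(Y),$$
where $S$ ranges over similarities and $Y$ over local ordinal embeddings. Local ordinal embedding is *consistent* if $\operatorname{Err}_n\to0$ in probability.

Throughout, we write
$$r=(k/n)^{1/d},\qquad \delta_n=\frac{\log n}{k}.$$
The letters $c$ and $C$ denote positive constants that depend only on $d$, $\Omega$ and $p$. They may change from line to line.

### 2.2 Error bound for local ordinal embeddings

**Theorem 1 (Upper bound).** *There is a constant $C$ such that, if $C\log n\le k\le n/C$, then with probability at least $1-1/n$ every local ordinal embedding $Y$ satisfies*
$$\operatorname{err}(Y)\le C\left(\frac{\log n}{kr}+r\right).$$

In the plane, for instance, Theorem 1 gives consistency for $n^{1/3}(\log n)^{2/3}\ll k\ll n$, whereas (1) requires $k\gg(n\log n)^{1/2}$. The bound covers all sample points, including those near the boundary. It requires no differentiability of the density or of the boundary.

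The main step is local. On a ball of radius $O(r)$, every embedding agrees with a similar copy of the sample to within $O(\delta_nr)$ at most points. The similarities of overlapping balls then differ by $O(\delta_n)$, and a chain of $O(1/r)$ balls crosses the domain. The full proof is in Appendix C.

## 3. Negative Results

The next theorem shows that this accumulation of local errors does occur, even if the error is averaged over the sample.

**Theorem 2 (Lower bound).** *There are constants $c,C$ such that, if $C\log n\le k\le n/(C\log n)^d$, then with probability at least $1-2/n$ there is a local ordinal embedding $Y$ with*
$$\inf_S\frac1n\sum_{i=1}^n|SY_i-X_i|\ \ge\ c\min\left\{1,\ \frac1{kr\log^4n}\right\}.$$

The proof is in Appendix D. Since $kr=k^{1+1/d}n^{-1/d}$, the two theorems give the following.

**Corollary 3 (Consistency threshold).** *Suppose that $k/\log n\to\infty$ and $k/n\to0$.*

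1. *If $k\gg n^{1/(d+1)}(\log n)^{d/(d+1)}$, then local ordinal embedding is consistent.*
2. *If $k=O\big(n^{1/(d+1)}(\log n)^{-4d/(d+1)}\big)$, then $\operatorname{Err}_n$ is bounded away from zero with probability tending to one.*
3. *If $n^{1/(d+1)}\le k\le n^{2/(d+2)}$, then with probability tending to one,*
$$\frac{c}{\log^4n}\cdot\frac{n^{1/d}}{k^{1+1/d}}\ \le\ \operatorname{Err}_n\ \le\ C\log n\cdot\frac{n^{1/d}}{k^{1+1/d}}.$$

The failure in part 2 occurs for every density in our class, including the uniform density on a ball. The incorrect embedding is also very close to a random sample. It satisfies $|Y_i-\varphi(X_i)|\le C(r\log n)^2$ for a nonrandom Möbius transformation $\varphi$. In the regime of part 2, this displacement is much smaller than the typical spacing $n^{-1/d}$ between sample points.

## 4. Conclusion

In dimension $d\ge2$, the $k$-nearest-neighbor graph of a random sample forces its global shape when $k$ is above $n^{1/(d+1)}$ and fails to do so below, up to logarithmic factors. We have not determined the exact logarithmic factors or treated $d=1$, and we have not addressed the cost of computing an embedding. Theorem 2 concerns the set of configurations that realize the graph. It leaves open whether an estimator that exploits the exact independence of the sample can succeed with smaller $k$.

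## Appendix A. Related work

Kleindessner and von Luxburg (2014) proved consistency when all pairs of distances are compared. Arias-Castro (2017) extended this to triplet comparisons and gave convergence rates. Ellenberg and Jain (2019) found the optimal worst-case exponent on the line. They also used the absence of near ties to move individual points of a random sample without changing any comparison. Our lower bound moves all points, by much more than the gaps between compared distances, so it has to repair the comparisons that change. Unfolding and spherical variants are studied by Arias-Castro, Berenfeld and Kane (2023) and Coda and Arias-Castro (2026), and noisy comparisons by Jain, Jamieson and Nowak (2016).

The closest works are those of Terada and von Luxburg (2014) and Arias-Castro (2017, Section 2.3), described in the introduction. Alamgir and von Luxburg (2012) showed that shortest paths in an unweighted nearest-neighbor graph recover a conformal deformation of the Euclidean metric. To find the density, von Luxburg and Alamgir (2013) integrate local differences of edge counts, and Hashimoto et al. (2015) use the stationary distribution of a random walk. Dani et al. (2022) reconstruct random geometric graphs, in which a common connection radius fixes the scale everywhere.

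Several techniques below are classical. We use blow-up arguments and Young measures (see Evans, 1990), and Fréchet's characterization of polynomials by finite differences. We estimate sums of thin shells in $L^2$ through their pairwise intersections, as Córdoba (1977) did for tubes. Showing that bad constraints form small clusters, and then repairing each cluster, is in the spirit of Beck (1991).

## Appendix B. General tools

Balls are closed. We write $|A|$ for the volume of a set $A$, $\#(A)$ for the number of sample points in it, $\kappa_d$ for the volume of the unit ball, and $d\omega$ for surface measure on the unit sphere. Since $d\ge2$, every vector is a finite sum of unit vectors.

Translate $\Omega$ so that $B(0,R_0)\subset\Omega$ for some $R_0>0$. For $x\in\Omega$, let $\Theta_x$ be the set of unit vectors $\theta$ with $x+R_0\theta/2\in\Omega$. By convexity, $\Theta_x$ contains all directions from $x$ to $B(0,R_0)\setminus B(x,R_0/2)$. This set has volume at least $c$ and lies within distance $C$ of $x$. Hence
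$$\int_{\Theta_x}d\omega\ge c,\qquad cs^d\le\mu(B(x,s))\le Cs^d\quad\text{for } s\le R_0/2. \tag{3}$$

### B.1 Uniform estimates for the sample

For a set $A$ and $\delta>0$, put $w_\delta(A)=\max\{\delta,n\mu(A)/k\}$. Let $\mathcal H_\delta$ be the class of finite sums $\sum_la_l\mathbf 1_{A_l}$ in which each $A_l$ is a ball or a difference of two balls, and $\sum_l|a_l|w_\delta(A_l)\le1$.

**Lemma 4.** *For $n\ge C$ and $\log n\le k\le n$, there is an event $\mathcal E$ of probability at least $1-1/n$ on which all pairwise distances are distinct and the following hold.*

*(a) If $A$ is a ball, a difference of two balls, or the intersection of a ball with a slab, then*
$$|\#(A)-n\mu(A)|\le C\big(\sqrt{n\mu(A)\log n}+\log n\big). \tag{4}$$

*(b) If $\delta=2^l\delta_n\le1$ for an integer $l\ge0$, and $H\in\mathcal H_\delta$, then*
$$\frac1k\sum_j|H(X_j)|\le\frac nk\int|H|\,d\mu+C\sqrt{\delta_n/\delta}. \tag{5}$$

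*Proof.* The relative Vapnik–Chervonenkis inequalities give (4), with probability at least $1-n^{-2}$, uniformly over any class of finite VC dimension, with a constant depending on that dimension (see Boucheron et al., 2005, Section 5.1). This proves (a).

For (b), fix $\delta$ and let
$$Z=\frac1k\sup_{H\in\mathcal H_\delta}\Big|\sum_j|H(X_j)|-n\int|H|\,d\mu\Big|.$$
Let $\varepsilon_j$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991), followed by convexity, give
$$\mathbb EZ\le\frac4k\,\mathbb E\sup_H\Big|\sum_j\varepsilon_jH(X_j)\Big|=\frac4k\,\mathbb E\sup_A\Big|\sum_j\varepsilon_j\frac{\mathbf 1_A(X_j)}{w_\delta(A)}\Big|.$$
When (4) holds, $\#(A)\le Ckw_\delta(A)$, because $\log n\le k\delta$. The vector $(\mathbf 1_A(X_j)/w_\delta(A))_j$ then has squared norm at most $Ck/\delta$. The sets $A$ cut out at most $n^C$ subsets of the sample, and for each subset only the supremum of the weights matters. By the sub-Gaussian maximal inequality, the expectation over the signs is at most $C\sqrt{k\log n/\delta}$. Failure of (4) contributes at most $4/(nk\delta)$ to the bound on $\mathbb EZ$. Thus $\mathbb EZ\le C\sqrt{\delta_n/\delta}$.

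We now use the following consequence of Bousquet's (2002) inequality. If $0\le f\le B$ and $n\mathbb Ef^2\le V$ for all $f$ in a class, then $Z=\sup_f|\sum_j(f(X_j)-\mathbb Ef)|$ exceeds $2\mathbb EZ+\sqrt{2Vx}+2Bx$ with probability at most $e^{-x}$. For $f=|H|/k$, we can take $B=V=1/(k\delta)$. Take $x=3\log n$ and a union bound over the $O(\log n)$ values of $\delta$. ∎

For $z\in\Omega$, define
$$r_z=\Big(\frac{k}{n\,p(z)\kappa_d}\Big)^{1/d},\qquad B_z=B(z,3d\,r_z).$$
Note that $cr\le r_z\le Cr$.

**Lemma 5.** *Assume $\mathcal E$ and $k\ge C\log n$. Let $J$ be a set of at least $k$ indices with $X_i\in B_z$, and let $w_i$, $i\in J$, be points with $|w_i-X_i|\le cr$. If an affine map $T$ satisfies $|Tw_i-w_i|\le\varepsilon r$ for all $i\in J$, then*
$$|Tw-w|\le C\varepsilon(r+|w-z|)\qquad\text{for all }w\in\mathbb R^d.$$

*Proof.* By (4), for a small constant $c_1$, each slab of width $c_1r$ contains fewer than $k$ sample points of $B_z$. If $c\le c_1/4$, the set $\{w_i\}$ therefore has width at least $c_1r/2$ in every direction. For a unit vector $\theta$, the affine function $w\mapsto\langle\theta,Tw-w\rangle$ has absolute value at most $\varepsilon r$ on this set. Its gradient thus has norm at most $4\varepsilon/c_1$, and the claim follows. ∎

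### B.2 Rigidity of unit distances

The theorem of Beckman and Quarles (1953) states that, for $d\ge2$, every map $\mathbb R^d\to\mathbb R^d$ that sends pairs at distance one to pairs at distance one is an isometry. We need a finite version and a linearized version.

**Lemma 6.** *For every $h\in\mathbb R^d$ and $\varepsilon>0$, there is a finite set $V\ni0,h$ such that every map $f:V\to\mathbb R^d$ preserving unit distances satisfies $\big||f(h)-f(0)|-|h|\big|<\varepsilon$.*

*Proof.* Otherwise, every finite $V\ni 0,h$ has a counterexample $f_V$, and we may assume $f_V(0)=0$. For each $v$, the values $f_V(v)$ are bounded once $V$ contains a fixed chain of unit steps from $0$ to $v$. Take a pointwise limit along an ultrafilter that contains $\{V:V\supset V_0\}$ for every finite $V_0$. The limit preserves unit distances on $\mathbb R^d$ and is not an isometry, a contradiction. ∎

**Lemma 7.** *Let $u:\mathbb R^d\to\mathbb R^d$ be measurable. Suppose that $\langle\omega,u(x+\omega)-u(x)\rangle=0$ for almost every $x$ and unit vector $\omega$. Then $u(x)=Ax+e$ almost everywhere, for a skew-symmetric matrix $A$ and a vector $e$.*

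*Proof.* Write $D_hu(x)=u(x+h)-u(x)$. Translation is continuous for local convergence in measure. So for every unit $\omega$ we have $\langle\omega,D_\omega u\rangle=0$ almost everywhere.

The operators $D_h$ commute. Hence, for unit vectors $\omega_1,\dots,\omega_d$, the function $D_{\omega_1}\cdots D_{\omega_d}u$ is orthogonal to each $\omega_l$. It vanishes if the $\omega_l$ are linearly independent, and by continuity it vanishes in all cases. Every $D_h$ is a sum of translates of operators $D_\omega$. Therefore
$$D_{h_1}\cdots D_{h_d}u=0\quad\text{a.e., for all }h_1,\dots,h_d. \tag{6}$$

In particular, $u(x)=\sum_{l=1}^d(-1)^{l+1}\binom dl u(x+lh)$ for almost every $(x,h)$. Given $R$, choose $L$ such that $\{|u|>L\}\cap B(0,R+d)$ has volume less than $\kappa_d/(2d)$. For each $x\in B(0,R)$, at least half of the vectors $h\in B(0,1)$ satisfy $|u(x+lh)|\le L$ for all $1\le l\le d$. Thus $|u|\le2^dL$ almost everywhere on $B(0,R)$. So $u$ is a distribution, and by (6) its derivatives of order $d$ vanish. We may therefore take $u$ to be a polynomial.

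For unit $\omega$, the polynomial $t\mapsto\langle\omega,u(x+t\omega)-u(x)\rangle$ vanishes on the integers, and hence everywhere. Thus $\langle x-y,u(x)-u(y)\rangle=0$ for all $x,y$. After subtracting $u(0)$, this gives $\langle x,u(x)\rangle=0$ and $\langle y,u(x)\rangle=-\langle x,u(y)\rangle$. So $u$ is linear and skew-symmetric. ∎

## Appendix C. Error bound for local ordinal embeddings (Proof of Theorem 1)

We first establish the local estimate. Let $\Omega_M=\{z:B(z,Mr)\subset\Omega\}$, which is a convex set.

**Proposition 8 (Local rigidity).** *There is a constant $M$ with the following property. Suppose that $M\log n\le k\le n/M$ and that $\mathcal E$ holds. For every local ordinal embedding $Y$ and every $z\in\Omega_M$, there is a similarity $S_z$ such that*
$$|S_zY_i-X_i|\le M\delta_nr$$
*for at least three quarters of the indices $i$ with $X_i\in B_z$.*

### C.1 Rescaling

Suppose that the proposition is false, and take a sequence of counterexamples with $M\to\infty$. In Sections C.1 to C.4, all limits are along this sequence, and we pass to subsequences freely. The argument is deterministic.

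Put $x_i=(X_i-z)/r_z$ and $m=k/\kappa_d$. The rescaled domains eventually contain any given bounded set. Since $r\to0$ and $p$ is uniformly continuous, (4) gives
$$\#\{i:x_i\in A\}=(1+o(1))\,m|A|+O\big(\sqrt{m|A|\log n}+\log n\big), \tag{7}$$
uniformly over the sets $A$ of Lemma 4(a) that lie in a fixed bounded region. As $\delta_n\to0$, the measure that puts mass $1/m$ at each $x_i$ converges vaguely to Lebesgue measure.

Let $\rho_i=\max_{j\in N(i)}|x_i-x_j|$. The ball $B(x_i,\rho_i)$ contains exactly $k+1$ points, so $\rho_i\to1$ uniformly for $x_i$ in a bounded set. Moreover, for $x_i,x_j$ in a bounded set with $D=|x_i-x_j|\le1/10$, we eventually have
$$|\rho_i-\rho_j|\le D/2+C\delta_n. \tag{8}$$
To see this, note first that $|\rho_i-\rho_j|\le D$ by the triangle inequality. Suppose that $|\rho_i-\rho_j|>D/2$. The two set differences of $B(x_i,\rho_i)$ and $B(x_j,\rho_j)$ contain equally many points. Their volumes are at most $CD$ and differ by at least $cD$. By (7), this forces $mD\le C\log n$, which gives (8).

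Suppose that each index carries a label $\xi_i$ in a fixed compact metric space. Along a subsequence, the measure with mass $1/m$ at each $(x_i,\xi_i)$ converges vaguely. The first marginal of the limit is Lebesgue measure, so the limit has the form $dx\,\nu_x(d\xi)$ with probability measures $\nu_x$. We call $(\nu_x)$ the *Young measure* of the labels. Every point in the support of the limit is a limit of points $(x_i,\xi_i)$.

### C.2 Convergence to a similarity

For a similar copy $(y_i)$ of $Y$, let $\sigma_i=\max_{j\in N(i)}|y_i-y_j|$. By (2),
$$|x_i-x_j|\le\rho_i\iff|y_i-y_j|\le\sigma_i. \tag{9}$$

**Lemma 9.** *Along a subsequence, there are similar copies $(y_i)$ of $Y$ such that $y_i-x_i\to0$, uniformly for $x_i$ in any bounded set.*

*Proof.* Consider points in a bounded set with $1/10\le|x_i-x_j|\le9/10$. Eventually $j\in N(i)$, and (7) provides a point $x_l\in B(x_i,0.99)\setminus B(x_j,1.01)$. By (9),
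$$\sigma_j<|y_j-y_l|\le2\sigma_i.$$
Any two sample points in a bounded set are joined by a bounded number of such steps. Normalize so that $y_i=0$ and $\sigma_i=1$ at the point $x_i$ nearest to the origin. Then $y_i$, $\sigma_i$ and $1/\sigma_i$ remain bounded for $x_i$ in any bounded set.

Let $\Lambda=dx\,\nu_x$ be the limit for the labels $(y_i,\sigma_i)$, regarded as points of a compactification of $\mathbb R^{d+1}$. By (9), any two points $(x,y,\sigma)$ and $(x',y',\sigma')$ in the support of $\Lambda$ satisfy
$$|x-x'|<1\Rightarrow|y-y'|\le\sigma,\qquad |x-x'|>1\Rightarrow|y-y'|\ge\sigma. \tag{10}$$

For a ball $B$ and a continuous function $F$ of two labels, the map
$$h\mapsto\int_B\iint F\,d\nu_x\,d\nu_{x+h}\,dx$$
is continuous. For product functions $F$, this follows from the continuity of translation in $L^1$. The general case follows by uniform approximation, since the labels are locally bounded. Apply this to $(|y-y'|-\sigma)_+$ and to $(\sigma-|y-y'|)_+$, and use (10). For every unit $\omega$ and almost every $x$, we obtain
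$$|y-y'|=\sigma=\sigma'\qquad\nu_x\otimes\nu_{x+\omega}\text{-almost surely}.$$
The second equality comes from exchanging the two points.

Independent random variables that are almost surely equal are constant. So $\sigma$ is a function of $x$, and it is invariant under all unit translations. It is therefore a positive constant almost everywhere, and we rescale to make it $1$.

Fix $h\ne0$ and $\varepsilon>0$, and take $V$ from Lemma 6. For almost every $x$, independent draws from the measures $\nu_{x+v}$, $v\in V$, almost surely define a map on $V$ that preserves unit distances. Letting $\varepsilon\to0$ gives $|y-y'|=|h|$, $\nu_x\otimes\nu_{x+h}$-almost surely, for almost every $x$. By Fubini's theorem and continuity, $|y-y'|=|x-x'|$ for any two points of the support of $\Lambda$. Thus $y$ is an isometric function of $x$ on the support. After composing with the inverse isometry, the support is $\{(x,x,1):x\in\mathbb R^d\}$.

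Finally, let $(x,y,\sigma)$ be any subsequential limit of points $(x_i,y_i,\sigma_i)$ with $x_i$ bounded. By (9), the implications (10) hold between this point and every $(x',x',1)$. They force $B(y,\sigma)=B(x,1)$, so $y=x$. This proves uniform convergence. ∎

### C.3 Equidistribution of near ties

Let $\delta=2^l\delta_n$ vary along the sequence so that $\delta\to0$ and $\delta/\delta_n\to\infty$. Define the inner and outer shells
$$A_i^-=B(x_i,\rho_i)\setminus B(x_i,\rho_i-\delta),\qquad A_i^+=B(x_i,\rho_i+\delta)\setminus B(x_i,\rho_i).$$
Consider arbitrary labels with Young measure $(\nu_x)$. Let $\Pi$ be the measure on quadruples $(x,\xi,x',\xi')$ given by
$$dx\,d\omega\,\nu_x(d\xi)\,\nu_{x'}(d\xi'),\qquad x'=x+\omega.$$
It is invariant under exchanging $(x,\xi)$ and $(x',\xi')$.

**Lemma 10.** *For each of the two signs, every point in the support of $\Pi$ is a limit of quadruples $(x_i,\xi_i,x_j,\xi_j)$ with $x_j\in A_i^\pm$.*

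*Proof.* Fix the sign and write $A_i=A_i^\pm$. Let $f,g\ge0$ be continuous, compactly supported functions of $(x,\xi)$, where the support of $g$ has diameter at most $1/10$ in $x$. Write $g_i=g(x_i,\xi_i)$ and $\bar g(x)=\int g(x,\xi)\,\nu_x(d\xi)$, and likewise for $f$. Set
$$H=\frac1{m\delta}\sum_ig_i\mathbf 1_{A_i},\qquad H_\infty(x)=\int\bar g(x-\omega)\,d\omega.$$
It suffices to prove that
$$\frac1m\sum_jf_jH(x_j)\to\int\bar fH_\infty=\int g\otimes f\,d\Pi. \tag{11}$$
Indeed, the limit is positive when $g\otimes f$ is a bump function around a point of the support of $\Pi$.

*Step 1: $H\to H_\infty$ in $L^2$.* Since $\rho_i\to1$ and $\delta\to0$, the convergence holds against continuous test functions. It remains to prove convergence of the norms. We have
$$\|H\|_2^2=\frac1{m^2}\sum_{i,j}g_ig_j\frac{|A_i\cap A_j|}{\delta^2}.$$

Consider two centers at distance $D>0$, and map each point of $\mathbb R^d$ to its pair of distances $(\alpha,\alpha')$ from them. In cylindrical coordinates, one finds that the image of Lebesgue measure has density
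$$J(\alpha,\alpha',D)=(d-1)\kappa_{d-1}\frac{\alpha\alpha'h^{d-3}}D,\qquad h^2=\alpha^2-\Big(\frac{\alpha^2-\alpha'^2+D^2}{2D}\Big)^2,$$
on the region where $h^2>0$. If $\alpha,\alpha'\in[0.9,1.1]$, $D\le1/10$ and $|\alpha-\alpha'|\le3D/4$, then $0.2\le h\le1.1$, so $J\le C/D$.

By (8), these conditions eventually hold on $A_i\cap A_j$ whenever $D=|x_i-x_j|\ge8\delta$. For smaller $D$, we use $|A_i|\le C\delta$. In both cases,
$$\frac{|A_i\cap A_j|}{\delta^2}\le\frac C{\max\{D,\delta\}}.$$
By (7), at most $C(ms^d+\log n)$ points lie within distance $s\le1$ of $x_i$. Summing over dyadic $s\ge\delta$ shows that the pairs with $D\le\eta$ contribute $O(\eta^{d-1}+\delta_n/\delta)$ to $\|H\|_2^2$, for any fixed small $\eta>0$.

For $\eta\le D\le1/10$, the ratio $|A_i\cap A_j|/\delta^2$ converges uniformly to $J(1,1,D)$. Since $d\ge2$, letting $\eta\to0$ gives
$$\|H\|_2^2\to\iint\bar g(x)\bar g(x')J(1,1,|x-x'|)\,dx\,dx'.$$
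The right side equals $\|H_\infty\|_2^2$. This follows from the same computation for $\bar g*\delta^{-1}\mathbf 1_{\{1<|\cdot|\le1+\delta\}}$, which converges to $H_\infty$ in $L^2$. Hence $H\to H_\infty$ in $L^2$. The supports lie in a fixed ball, so the convergence also holds in $L^1$.

*Step 2: transfer to the sample.* Fix $\varepsilon>0$. Choose a finite linear combination $\psi$ of indicators of balls with $\|H_\infty-\psi\|_1\le\varepsilon$. The sum defining $H$ has $O(m)$ nonzero terms, and in the original coordinates each shell satisfies $w_\delta(A_i)\le C\delta$. So $H-\psi$ belongs to a fixed multiple of $\mathcal H_\delta$. By (5),
$$\frac1m\sum_j|H(x_j)-\psi(x_j)|\le(1+o(1))\|H-\psi\|_1+o(1)\le\varepsilon+o(1).$$
Since (5) is uniform over the class, it does not matter that $H$ depends on the sample. Finally, $m^{-1}\sum_jf_j\psi(x_j)\to\int\bar f\psi$. Letting $\varepsilon\to0$ proves (11). ∎

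### C.4 Proof of Proposition 8

Take $(y_i)$ from Lemma 9, and let $I=\{i:|x_i|\le3d\}$. For a similarity $S$, let $q(S)$ be the least number such that $|Sy_i-x_i|\le q(S)$ for at least three quarters of the indices in $I$. Put $t=\inf_Sq(S)$. Lemma 9 gives $t\to0$. Since we have a sequence of counterexamples, $t/\delta_n\to\infty$.

Choose $S$ with $q(S)\le2t$. By Lemma 5, $S$ tends to the identity. We may thus replace $y_i$ by $Sy_i$, and rescale $\sigma_i$ accordingly, without affecting Lemma 9. Define
$$u_i=\frac{y_i-x_i}t,\qquad s_i=\frac{\sigma_i-\rho_i}t.$$
We regard $s_i$ as a point of $[-\infty,\infty]$. We regard $u_i$ as a point of the radial compactification of $\mathbb R^d$, which has one point at infinity for each direction. Let $(\nu_x)$ be the Young measure of the labels $(u_i,s_i)$. Take $\delta=2^l\delta_n$ within a factor of two of $\sqrt{\delta_nt}$, so that $\delta_n\ll\delta\ll t$.

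**The limiting constraints.** For $x_j\in A_i^\pm$ with $x_i$ bounded, the identity $|a|-|b|=\langle a+b,a-b\rangle/(|a|+|b|)$ and Lemma 9 give
$$|y_j-y_i|-|x_j-x_i|=t\langle\omega_{ij},u_j-u_i\rangle,\qquad\omega_{ij}=x_j-x_i+o(1).$$
By (9), it follows that
$$\langle\omega_{ij},u_j-u_i\rangle\le s_i+\delta/t\ \ \text{if }x_j\in A_i^-,\qquad\langle\omega_{ij},u_j-u_i\rangle\ge s_i-\delta/t\ \ \text{if }x_j\in A_i^+.$$
By Lemma 10, we can pass to the limit in both inequalities at every point of the support of $\Pi$. Writing the two labels as $(u,s)$ and $(u',s')$, we obtain:

- (i) If $u$ and $u'$ are finite, then $s=\langle\omega,u'-u\rangle$.
- (ii) If $u$ and $s$ are finite and $u'$ is infinite with direction $\theta$, then $\langle\omega,\theta\rangle=0$.

The case in (ii) has $\Pi$-measure zero. Indeed, for fixed $x'$ and $u'$, the directions $\omega$ orthogonal to $\theta$ form a null set.

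**The labels are finite.** Let $a(x)=\nu_x(u\text{ is finite})$ and $b(x)=\nu_x(u\text{ and }s\text{ are finite})$. By (i) and (ii), for almost every $(x,\omega)$,
$$(a(x)-b(x))\,a(x+\omega)=0,\qquad b(x)\,(1-a(x+\omega))=0. \tag{12}$$
The first identity also holds with $x$ and $x+\omega$ exchanged. Hence, almost everywhere, $b(x)>0$ implies $b(x+\omega)=1$. By continuity of translation, the set $\{b>0\}$ is invariant under every unit translation, up to null sets. So either $b=0$ almost everywhere or $b=1$ almost everywhere.

Three quarters of the indices in $I$ satisfy $|u_i|\le2$. The set $Z=\{a>0\}\cap B(0,3d)$ therefore has volume at least $\frac34|B(0,3d)|$. For every unit $\omega$, both $Z$ and $Z-\omega$ lie in $B(0,3d+1)$. This ball has volume at most $e^{1/3}|B(0,3d)|<\frac32|B(0,3d)|$, so the two sets intersect in positive measure. The first identity in (12) now shows that $b>0$ on a set of positive measure. Thus $b=1$ almost everywhere.

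**The limit is an infinitesimal similarity.** By (i) and the symmetry of $\Pi$,
$$s=\langle\omega,u'-u\rangle=s'\qquad\Pi\text{-almost everywhere}.$$
As in Lemma 9, this makes $s$ equal to a constant $\lambda$. Given $x$ and $\omega$, the variables $u$ and $u'$ are independent, so $\langle\omega,u\rangle$ is $\nu_x$-almost surely constant. This holds for almost every $\omega$, so $u$ is a function of $x$. Lemma 7, applied to $u(x)-\lambda x$, gives
$$u(x)=(\lambda\,\mathrm{Id}+A)x+e$$
with $A$ skew-symmetric.

Consequently, $|u_i-u(x_i)|<1/4$ for all but $o(m)$ indices in $I$. The map $Ty=\exp(-t(\lambda\,\mathrm{Id}+A))y-te$ is a similarity, and for these indices
$$Ty_i-x_i=t(u_i-u(x_i))+O(t^2).$$
Eventually $q(T)\le t/2$. This contradicts the definition of $t$, and proves the proposition. ∎

### C.5 From local to global rigidity

**Theorem 1 (restated).** *If $C\log n\le k\le n/C$, then with probability at least $1-1/n$ every local ordinal embedding satisfies $\operatorname{err}(Y)\le C(\delta_n/r+r)$.*

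*Proof.* Assume $\mathcal E$. Since $\operatorname{err}(Y)\le\operatorname{diam}\Omega$ always holds, we may assume $\delta_n\le r$. Enlarge $M$ so that $B_z\subset\Omega$ for $z\in\Omega_M$. By taking the constant in the theorem large, we make $r$ and $\delta_n$ as small as needed. In particular, $0\in\Omega_M$. Call an index *good for $z$* if $X_i\in B_z$ and $|S_zY_i-X_i|\le M\delta_nr$.

*Step 1: comparing the similarities.* Let $z,z'\in\Omega_M$ with $|z-z'|\le cr$, and put $L=(3d)^dk$. By (4), each of $B_z$ and $B_{z'}$ contains between $0.99L$ and $1.01L$ points. If $c$ is small, their union contains at most $1.1L$ points. So at least $L/3\ge k$ indices are good for both. Apply Lemma 5 with $w_i=S_{z'}Y_i$ to get
$$|S_zS_{z'}^{-1}w-w|\le C\delta_n(1+|w|)\qquad\text{for all }w.$$
The segment from $0$ to $z$ lies in $\Omega_M$ and can be divided into at most $C/r$ such steps. Since $(1+C\delta_n)^{C/r}$ is bounded, composing the corresponding maps gives
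$$|S_0S_z^{-1}w-w|\le C\,\frac{\delta_n}r\,(1+|w|). \tag{13}$$

*Step 2: reaching every point.* Fix $i$ and let $z=(1-Mr/R_0)X_i$. By convexity $z\in\Omega_M$, and $|z-X_i|\le Cr$. Write $Y'_j=S_zY_j$.

More than $k+1$ indices are good for $z$. So for each $j$, some good index $l$ lies outside $N(j)\cup\{j\}$. For every $j'\in N(j)$, (2) gives
$$|Y'_{j'}-z|\le|Y'_j-z|+|Y'_j-Y'_l|\le2|Y'_j-z|+Cr. \tag{14}$$

By (3) and (4), there is a constant $c_0$ such that every ball of radius $c_0r$ contains at most $k$ sample points, and every ball of radius $c_0r/3$ centered in $\Omega$ contains at least one. Divide the segment from a good point to $X_i$ into steps of length at most $c_0r/3$, and choose a sample point within $c_0r/3$ of each division point. This gives a directed path of bounded length in the graph, from a good index to $i$. Iterating (14) along the path yields $|S_zY_i-X_i|\le Cr$.

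Finally, (13) with $w=S_zY_i$ gives $|S_0Y_i-X_i|\le C(\delta_n/r+r)$. ∎

## Appendix D. Negative results (Proof of Theorem 2)

Assume $C\log n\le k\le n/(C\log n)^d$ with $C$ large. For a small constant $c_*$, set
$$\beta=\frac{c_*}{\log^2n},\qquad\gamma=\frac{\beta r}k,\qquad\ell=\lceil2\log n\rceil.$$
Call a triple $(i,j,l)$ *critical* if $j\in N(i)$, $l\notin N(i)\cup\{i\}$ and
$$|X_i-X_l|-|X_i-X_j|\le\gamma.$$
We call $i$ its *center*. Link two indices if they belong to a common critical triple, and call the connected components *clusters*. We first show that clusters are small.

**Lemma 11.** *If $c_*$ is small enough, then with probability at least $1-2/n$, the event $\mathcal E$ holds and every cluster has Euclidean diameter at most $Cr\log n$.*

*Proof.* On $\mathcal E$, (3) and (4) show that every critical triple has diameter at most $Cr$. It suffices to rule out two indices at link distance $\ell$.

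*Step 1: shortest paths.* Let $i_0,\dots,i_\ell$ be a shortest path between two such indices. For each $h$, let $T_h$ be a critical triple containing $i_{h-1}$ and $i_h$. By minimality, $T_h$ and $T_{h'}$ are disjoint when $|h-h'|\ge2$, and $i_h\notin T_{h-1}$.

Start from $i_0$ and list the triples in order. Each triple introduces one or two new indices, and $T_1$ introduces two. Consecutive triples $T_h$ and $T_{h+1}$ cannot both introduce only one, since $T_{h-1}$ and $T_{h+1}$ would then intersect. So at least $\ell/2$ triples introduce two new indices.

There are at most $C^\ell$ patterns of coincidences among the entries of the triples. Fix one, with $v\le2\ell+1$ distinct entries, and fix one of the at most $n^v$ assignments of indices to it. We call the other $n-v$ sample points the *background*. On $\mathcal E$, the background satisfies (4) with a larger constant, since $v\le C\log n$. We condition on any background with this property. The $v$ selected points remain independent with law $\mu$.

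*Step 2: marginal points.* For $x,y\in\Omega$, say that $y$ is *marginal for $x$* if the number of background points in $B(x,|x-y|)$ differs from $k$ by at most $C_1\log n$.

On $\mathcal E$, a shell of radius $O(r)$ and width $\gamma$ contains $O(\log n)$ points. So we can choose $C_1$, independently of $c_*\le1$, such that on $\mathcal E$ both non-center points of each critical triple are marginal for its center. By (3) and (4), marginality implies $cr\le|x-y|\le Cr$.

We claim that, for every $x\in\Omega$ in the first bound and every $y\in\Omega$ in the second,
$$\mu\{y:y\text{ is marginal for }x\}\le\frac{C\log n}n,\qquad\mu\{x:y\text{ is marginal for }x\}\le\frac{C\log n}n. \tag{15}$$

For the first bound, the shell between any two marginal radii around $x$ contains at most $2C_1\log n$ background points. By (4), its measure is at most $C\log n/n$.

For the second bound, suppose that $y$ is marginal for two points $x=y+s\omega$ and $x'=y+(s+\Delta)\omega$ on the same ray, with $\Delta>0$. The balls $B(x,s)\subset B(x',s+\Delta)$ are nested, so their difference again has measure at most $C\log n/n$.

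We bound this measure from below. By (3), for a small constant $c_2$, the directions $\theta\in\Theta_x$ with $\langle\theta,\omega\rangle\ge-1+c_2$ have surface measure at least $c$. For such $\theta$ and any $t\ge s$,
$$|x+t\theta-x'|\le\sqrt{(t+\Delta)^2-2c_2t\Delta}\le t+\Delta-c_3\Delta,$$
where $c_3>0$ is a constant because $t\ge cr$ and $\Delta\le Cr$. So for $s<t\le s+c_3\Delta$, the point $x+t\theta$ lies in $\Omega$ and in the difference of the two balls. This difference therefore has measure at least $cr^{d-1}\Delta$.

It follows that $\Delta\le C\log n/(nr^{d-1})$ on every ray from $y$. Integration in polar coordinates around $y$ proves the second bound in (15).

*Step 3: counting.* In each triple, the two non-center points must be marginal for the center, and their distances from it must differ by at most $\gamma$. We bound the probability of these conditions one triple at a time, given the points introduced earlier.

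If a triple has one new point, (15) bounds the probability by $C\log n/n$.

If it has two new points, at least one of them is not the center. Expose that point last. The first new point contributes a factor $C\log n/n$ by (15). The last must lie in a prescribed shell of radius $O(r)$ and width $2\gamma$, which has measure at most $Cr^{d-1}\gamma=C\beta/n$.

The triples introduce $v-1$ points in total. Summing over assignments and patterns, the probability that $\mathcal E$ holds and such a path exists is at most
$$n\,(C\log n)^\ell\beta^{\ell/2}=n\,(C\sqrt{c_*})^\ell\le\frac1n,$$
provided that $c_*$ is small enough. ∎

**Theorem 2 (restated).** *If $C\log n\le k\le n/(C\log n)^d$, then with probability at least $1-2/n$ there is a local ordinal embedding whose mean error, after any similarity, is at least $c\min\{1,1/(kr\log^4n)\}$.*

*Proof.* Assume the event of Lemma 11. For a small constant $c_4$, put
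$$\tau=c_4\min\Big\{1,\frac1{kr\log^4n}\Big\}.$$

*Step 1: construction.* Fix a unit vector $e$, and define
$$\varphi(x)=\frac{x-\tau|x|^2e}{Q(x)},\qquad Q(x)=1-2\tau\langle e,x\rangle+\tau^2|x|^2.$$
This map is the inversion $x\mapsto x/|x|^2$, followed by translation by $-\tau e$, followed by the same inversion. The distance formula for inversions gives
$$|\varphi(x)-\varphi(y)|=g(x)g(y)|x-y|,\qquad g=Q^{-1/2}. \tag{16}$$
In particular, each derivative $D\varphi(x)$ is a linear similarity. The map is smooth in $(x,\tau)$ and is the identity when $\tau=0$. So on $\Omega$ we have $1/2\le g\le2$, $|\nabla g|\le C\tau$ and $\|D^2\varphi\|\le C\tau$.

Choose one sample point $z$ in each cluster. For each index $i$ in that cluster, set
$$Y_i=\varphi(z)+D\varphi(z)(X_i-z).$$
By Taylor's theorem and Lemma 11,
$$|Y_i-\varphi(X_i)|\le\eta:=C\tau(r\log n)^2. \tag{17}$$

*Step 2: $Y$ satisfies (2).* Let $j\in N(i)$ and $l\notin N(i)\cup\{i\}$. If $(i,j,l)$ is critical, its three points lie in one cluster. They are mapped by the same similarity, so (2) holds.

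Otherwise, put $\alpha=|X_i-X_j|\le Cr$ and $\Delta=|X_i-X_l|-\alpha>\gamma$. Since $|X_j-X_l|\le2\alpha+\Delta$,
$$g(X_l)(\alpha+\Delta)-g(X_j)\alpha\ \ge\ \frac\Delta2-C\tau(2\alpha+\Delta)\alpha\ \ge\ \frac\gamma4-C\tau r^2.$$
Our choice of $\tau$ gives $\tau(r\log n)^2\le(c_4/c_*)\gamma$. If $c_4$ is small, then (16) and (17) imply
$$|Y_i-Y_l|-|Y_i-Y_j|\ge\frac\gamma8-C\tau r^2-4\eta>0.$$
Thus $Y$ is a local ordinal embedding.

*Step 3: no similarity aligns $Y$ with the sample.* Let $W(x)=2\langle e,x\rangle x-|x|^2e$. Then $\varphi(x)=x+\tau W(x)+O(\tau^2)$ on $\Omega$. By (17), $|Y_i-X_i|\le C\tau$ and
$$X_i=Y_i-\tau W(Y_i)+O(\tau^2+\eta).$$
Given a similarity $S$, consider the quadratic polynomial map $P(y)=Sy-y+\tau W(y)$. Then
$$SY_i-X_i=P(Y_i)+O(\tau^2+\eta),$$
with a constant that does not depend on $S$.

Let $\|P\|$ be the maximum of $|P|$ on $B(0,R_0/2)$. All norms on the space of quadratic polynomial maps are equivalent, and the quadratic part of $P$ is $\tau W\ne0$. Hence $\|P\|\ge c\tau$. For the same reason, $P$ is $C\|P\|$-Lipschitz on $B(0,R_0)$. So $|P|\ge\|P\|/2$ on some ball of constant radius inside $B(0,R_0)$. By (4), and since $|Y_i-X_i|\le C\tau$, this ball contains at least $cn$ of the points $Y_i$ when $c_4$ is small. Therefore
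$$\frac1n\sum_i|SY_i-X_i|\ge c\tau-C\tau^2-C\tau(r\log n)^2.$$
The right side is at least $c\tau/2$, provided that $c_4$ is small and the constant in the assumption $k\le n/(C\log n)^d$ is large. ∎
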